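# Error Bounds, Duality and Polynomial-Time Solvability in Convex Polynomial Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for convex bilevel optimization bound both objectives from above, so their output may be super-optimal and far from every solution. We quantify this effect when the data are convex polynomials. To do so, we extend Hoffman's error bound to convex polynomial inequalities, with the best possible exponent and an effective constant that does not depend on the right-hand side. We deduce that the bilevel optimal value and the minimum-norm bilevel solution can be computed to $\ell$ bits in polynomial time. The domain may be any polyhedron, intersected with a bounded number of convex polynomial constraints and any number of strictly convex ones. We assume no compactness, constraint qualification or growth condition. In contrast, even a constant-error approximation of the optimal value is PosSLP-hard if arbitrarily many convex quadratic constraints are allowed, or if the inner objective is a quartic that is convex only on the domain.

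## 1 Introduction

Let $X\subseteq\mathbb R^n$ be closed and convex, and let $f$ and $g$ be convex on $X$. Write

$$g^*:=\min_{x\in X}g(x),\qquad X_g:=\operatorname*{arg\,min}_{x\in X}g(x).\tag{1}$$

The *convex bilevel problem* uses $f$ to choose among the points of $X_g$:

$$f^*:=\min_{x\in X_g}f(x),\qquad X^*:=\operatorname*{arg\,min}_{x\in X_g}f(x).\tag{2}$$

Methods for (2) typically return a point $x\in X$ with

$$f(x)\le f^*+\epsilon,\qquad g(x)\le g^*+\epsilon.\tag{3}$$

Since $x$ need not lie in $X_g$, it can be *super-optimal*, with $f(x)$ well below $f^*$. Solving (2) accurately means achieving

$$|f(x)-f^*|\le\epsilon,\qquad \operatorname{Dist}(x,X^*)\le\epsilon.\tag{4}$$

Giang-Tran, Ho-Nguyen, Kılınç-Karzan and Shen [7] studied the passage from (3) to (4) as $\epsilon\to0$. They proved that (3) forces the values to converge exactly when strong duality holds, and that compactness of $X^*$ forces the distances to vanish. They asked for explicit bounds for important classes of problems. Behind this lies a computational question: for which problems can (4) be achieved efficiently?

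There are two obstacles. In the black-box setting, zero-respecting first-order methods cannot guarantee (4) in any fixed number of steps [22]. For explicit polynomial data, $X_g$ is described by the inequality $g\le g^*$, which has no Slater point and whose right-hand side is known only approximately. For example, if $g(x)=\sum_i(x_i^4-4\pi_ix_i)$ with $\pi_i$ the $i$th prime, then $g^*=-3\sum_i\pi_i^{4/3}$ has algebraic degree $3^n$. An error bound whose constant depends on the right-hand side in an unspecified way does not say how many digits of $g^*$ are needed.

**Contributions.** We answer both questions for convex polynomial data.

- Theorem 1 is a Hoffman bound for convex polynomial systems. One effective constant serves all consistent right-hand sides, and the exponent is optimal.
- Theorem 2 gives the sharp global bound on super-optimality and the sharp convergence rate of the dual function. For polyhedral $X$, Proposition 1 makes the bound of [7, Corollary 1] explicit and removes its compactness assumption.
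- Theorem 3 computes $f^*$ and the minimum-norm point of $X^*$ to $\ell$ bits in polynomial time, for the domains listed in the abstract.
- Theorem 4 shows that, unless PosSLP is in P, the restrictions on the domain and the global convexity of $g$ cannot be dropped. Proposition 2 shows that the second obstruction begins exactly at degree four.

**Related work.** Hoffman's bound [9] for linear systems is uniform in the right-hand side. Extensions to a fixed polynomial system include [14], [20] for convex quadratics, and [4] for convex polynomials. Li [13] proved a global bound for one convex polynomial of degree $d$ over a polyhedron, with exponent $1/((d-1)^n+1)$. The closest result is that of Yi, Li and Pong [21], who obtain the local exponent $d^{-\min\{k,n\}}$ for $k$ convex polynomial inequalities. That exponent is theirs. Theorem 1 refines it, but its main additions are uniformity in the right-hand side and control of the size of the constant.

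The absence of a duality gap for convex polynomial programs is classical [15, 2]. Tarasov and Khachiyan [18] bounded the size of solutions of convex polynomial systems. Slot, Steurer and Wiedmer [17] minimize a convex polynomial over a polyhedron in polynomial time, up to an additive error in the *value*. Their effective decomposition of a convex polynomial into an affine part and a part with quadratic growth is a precursor of Lemma 1. For quadratic $f,g$ and polyhedral $X$, the set $X_g$ is a rational polyhedron, and (2) is exactly solvable by [12]. We know of no earlier polynomial-time algorithm achieving (4) for objectives of arbitrary degree.

In the bilevel literature, Hölderian growth of $g$ is usually a hypothesis; see [10, 5]. The hardness results of [3] concern general nonconvex bilevel programs. Our reductions use the scaling and repeated square roots of Etessami and Yannakakis [6], and the idea of evaluating circuits by convex programs from Tarasov and Vyalyi [19].

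**Notation and basic assumption.** The norm $\|\cdot\|$ is Euclidean, and $[t]_+:=\max\{t,0\}$. A *convex polynomial* is convex on all of $\mathbb R^n$. Except in Theorem 4(b) and Proposition 2, bilevel problems satisfy the following.

**Assumption 1.** The objectives $f,g$ are convex polynomials, $X^*\neq\emptyset$, and $X=S(a,b)$, where

$$S(a,b):=\{x:\ Ax\le a,\ \ p_i(x)\le b_i\ \ (i=1,\dots,k)\}$$

and each $p_i$ is a convex polynomial of degree $d_i\ge2$.

Put $d_f:=\max\{1,\deg f\}$ and $d_g:=\max\{1,\deg g\}$. The *residual* of a point in a system of inequalities is its largest constraint violation, or $0$ if the point is feasible. For rational data, $s$ denotes the input length, with polynomials listed by monomials, coefficients in binary and exponents in unary.

We use Hoffman's theorem in the following form. For each matrix $W$ there is $H\ge1$ such that every consistent system $W'y\le w$, with $W'$ formed from rows of $W$, satisfies

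$$\operatorname{Dist}(x,\{y:W'y\le w\})\le H\,\|[W'x-w]_+\|_\infty\quad\text{for all }x.\tag{5}$$

For rational $W$, one can take $\log H$ polynomial in the length of $W$, by [16, Theorem 10.5] and Cramer's rule. The vector $w$ may be any real vector.

The letter $K$ denotes a constant, at least $1$, that depends only on $A$ and the polynomials under discussion. It never depends on right-hand sides or on points, and it may increase from line to line. Each $K$ is built from Hoffman constants, coefficient norms, $n$ and the degrees by a bounded number of sums, products, and powers with exponent polynomial in the degrees. Hence, for rational data, $K\le2^{\operatorname{poly}(s)}$ for a universal polynomial.

## 2 Super-optimality and a uniform error bound

The following example, modeled on the standard chain examples for error bounds [11, 4], shows how the degrees compound.

**Example 1.** Let all degrees be even and at least two, and take

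$$X=\{x\in\mathbb R^{k+2}:x_{i+1}^{d_i}\le x_i,\ i\le k\},\qquad g(x)=x_1^{d_g},\qquad f(x)=x_{k+2}^{d_f}-x_{k+1}.$$

Then $g^*=f^*=0$ and $X^*=\{0\}$. Set $x_{k+1}=\tau>0$ and make all constraints tight, so that $g(x)=\tau^{d_gd_1\cdots d_k}$. With $x_{k+2}=0$, the point is super-optimal by $\tau$. With $x_{k+2}=\tau^{1/d_f}$, it has $f(x)=f^*$ but lies at distance at least $\tau^{1/d_f}$ from $X^*$. ∎

Degrees compound in this way only when the polynomials curve in different directions. For a convex polynomial $p$, define

$$Q_p:=\int_{[0,1]^n}\nabla^2p(y)\,dy,\qquad c_p:=\nabla p(0),\qquad L_p:=\ker Q_p.$$

If $p$ is rational, then $Q_p$ and $c_p$ are rational of polynomial length. If $v\in L_p$, positive semidefiniteness gives $\nabla^2p(y)v=0$ on the cube, and hence everywhere. Thus

$$p(y+v)=p(y)+c_p^\top v\qquad(y\in\mathbb R^n,\ v\in L_p).\tag{6}$$

Conversely, every direction along which $p$ is affine lies in $L_p$. So $L_p=\mathbb R^n$ exactly when $p$ is affine, and $L_p=\{0\}$ when $p$ is strictly convex. We write $Q_i,c_i,L_i$ for the objects attached to $p_i$. We apply (5) with $W$ consisting of the rows of $A$ and of all the $\pm Q_p$ and $c_p^\top$ involved.

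**Definition 1.** A sequence of indices $i_1,\dots,i_m$ is *irredundant* if

$$\mathbb R^n\supsetneq L_{i_1}\supsetneq L_{i_1}\cap L_{i_2}\supsetneq\dots\supsetneq L_{i_1}\cap\dots\cap L_{i_m}.$$

The *chain degree* $D(p_1,\dots,p_k)$ is the largest product $d_{i_1}\cdots d_{i_m}$ over irredundant sequences. The empty product is $1$. ∎

If all degrees are at most $d$, then $D\le d^{\min\{k,n\}}$. If all but $k_0$ of the polynomials are strictly convex, then $D\le d^{k_0+1}$. Subsequences of irredundant sequences are irredundant, so adding a nonlinear polynomial multiplies $D$ by at most its degree. Affine polynomials do not affect $D$, and we treat them as rows of $A$.

**Theorem 1.** *Let $D=D(p_1,\dots,p_k)$. There is a constant $K$, depending only on $A,p_1,\dots,p_k$, with the following property. For all real $(a,b)$ with $S(a,b)\neq\emptyset$ and every $x\in\mathbb R^n$ with residual $r$,*

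$$\operatorname{Dist}(x,S(a,b))\le\big(K(1+\|x\|+r)\big)^{D^2}\,\min\{r,1\}^{1/D}.\tag{7}$$

*If $A$ and the $p_i$ are rational, then $K\le2^{\operatorname{poly}(s)}$. For every choice of proper subspaces $L_i$ and even degrees $d_i\ge2$, there is a system with these subspaces and degrees for which no exponent larger than $1/D$ is valid, even locally.*

Some dependence on $\|x\|$ is necessary. For $t\ge1$, the system $x_1^2+x_2^2\le t^2$, $x_1\ge t$ has the single solution $(t,0)$. The point $(t-1,\sqrt{2t-1})$ has residual $1$ and lies at distance $\sqrt{2t}$ from it.

The proof rests on a lemma saying that a convex polynomial is uniformly convex transversally to $L_p$.

**Lemma 1.** *Let $p$ be a convex polynomial of degree $d\ge2$, and put*

$$J:=\tfrac12p(x)+\tfrac12p(x+v)-p(x+v/2).$$

*If $M\ge(1+\|x\|)^d$, $0<u\le1$ and $J\le Mu$, then $\|Q_pv\|\le KM^{1/2}u^{1/d}$.*

*Proof of Lemma 1.* If a univariate polynomial of degree at most $d$ is bounded by $1$ in absolute value on $[0,1]$, then the absolute values of its coefficients sum to at most $\Gamma:=(d+1)(2d)^d$. This follows from Lagrange interpolation at $0,1/d,\dots,1$.

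Let $h(y):=p(y)-p(x)-\nabla p(x)^\top(y-x)\ge0$ and $\varphi(t):=h(x+tv)$. Subtract from $\varphi$ its tangent at $t=1/2$. The result is convex and nonnegative, and its values at $0$ and $1$ sum to $2J$. It is therefore at most $2J$ on $[0,1]$.

The subtraction does not change the coefficients of degree two or more, and $\varphi$ has no others. With $T:=u^{-1/d}\ge1$, we obtain

$$0\le\varphi(t)\le\varphi(T)\le2\Gamma JT^d\le2\Gamma M\qquad(0\le t\le T).$$

Now let $y\in[0,1]^n$ and $\tau\in[0,1]$. The point $y+\tau Tv/2$ is the midpoint of $2y-x$ and $x+\tau Tv$. Since $h(2y-x)\le K(1+\|x\|)^d$, convexity gives

$$0\le h(y+\tau Tv/2)\le KM.$$

The coefficient of $\tau^2$ in this polynomial is $\frac{T^2}{8}v^\top\nabla^2p(y)v$, so that coefficient is at most $\Gamma KM$. Integrating over $y$ yields $v^\top Q_pv\le KMu^{2/d}$. Finally, $\|Q_pv\|^2\le\|Q_p\|\,v^\top Q_pv$. ∎

We will replace nonlinear constraints by linear ones in stages. Arguments of facial reduction type, such as [20], select constraints that are tight on the whole solution set. That selection changes discontinuously with $(a,b)$. We instead select a constraint violated at a certain midpoint, which requires neither multipliers nor a Slater margin.

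*Proof of Theorem 1.* Write $S=S(a,b)$ and assume $r>0$. Put $B:=1+\|x\|+r$ and $\rho:=\min\{r,1\}$, so that $r\le B\rho$. Bounding gradients on the segment from $x$ to $y$ gives the following estimate, for any $e$ between $1$ and the largest degree.

> $(*)$ If $T\ge B$, $\rho\le w\le1$ and $\|y-x\|\le Tw$, then each constraint of degree at most $e$ is violated at $y$ by at most $KT^ew$.

Let $V$ be an intersection of some of the $L_i$, or $\mathbb R^n$, and let $I(V):=\{i:L_i\supseteq V\}$. For $z\in S$, define

$$P(V,z):=\{y\in z+V:\ Ay\le a,\ \ p_i(y)\le b_i\ \ (i\in I(V))\}.$$

This set contains $z$. By (6), it is the polyhedron

$$Ay\le a,\qquad Q_i(y-z)=0,\qquad c_i^\top(y-z)\le b_i-p_i(z)\qquad(i\in I(V)),$$

so (5) applies to it. We maintain $V$, $z\in S$, $R\ge B$ and $u\in[\rho,1]$ such that

$$\operatorname{Dist}(x,P(V,z))\le Ru.\tag{8}$$

Initially $V=\mathbb R^n$, so $I(V)=\emptyset$. By (5), inequality (8) holds with $u=\rho$, any $z\in S$, and any $R\ge HB$.

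*One stage.* Let $y$ be the projection of $x$ onto $P:=P(V,z)$. If $y\in S$, we stop. Otherwise, let $z'$ be the point of $S\cap P$ nearest to $y$. The midpoint $\bar y:=(y+z')/2$ lies in $P$ and is closer to $y$ than $z'$ is, so $\bar y\notin S$. Hence $p_i(\bar y)>b_i$ for some $i\notin I(V)$. Put

$$V':=V\cap L_i,\qquad e:=\max\{d_l:\ l\in I(V')\setminus I(V)\}\ge d_i.$$

Since $p_i(z')\le b_i<p_i(\bar y)$, estimate $(*)$ gives

$$\tfrac12p_i(y)+\tfrac12p_i(z')-p_i(\bar y)\le\tfrac12\big(p_i(y)-b_i\big)\le KR^eu.$$

Also $1+\|y\|\le2R$. Lemma 1, applied at $y$ with $M=KR^e$, therefore yields

$$\|Q_i(z'-y)\|\le KR^{e/2}u^{1/e}.$$

Because $z'-y\in V$, we have $Q_l(z'-y)=0$ for $l\in I(V)$. By (5), there is $y'\in z'+V'$ with $\|y'-y\|\le KR^{e/2}u^{1/e}$. As $e\ge2$, a bound of the same form holds for $\|y'-x\|$.

We now bound the residual of $y'$ in $P(V',z')$. The equality constraints hold exactly. By $(*)$, the rows of $A$ and the constraints in $I(V')\setminus I(V)$ are violated by at most $KR^{e^2/2}u^{1/e}$. For $l\in I(V)$, we have $y'-y\in V$, so (6) gives $p_l(y')\le b_l+\|c_l\|\,\|y'-y\|$. A further use of (5) shows that

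$$\operatorname{Dist}(x,P(V',z'))\le K_0R^{e^2/2}u^{1/e},$$

where the constant $K_0$ is the same at every stage. If $R\ge K_0$, then (8) holds for $(V',z',R^{e^2},u^{1/e})$.

*Termination.* Start with $R_0=\max\{H,K_0\}B$. Each stage lowers $\dim V$, so the process stops after some $m\le n$ stages. Let $V_0,\dots,V_m$ be the subspaces, let $e_1,\dots,e_m$ be the values of $e$, and put $E:=e_1\cdots e_m$. Then

$$\operatorname{Dist}(x,S)\le R_0^{E^2}\rho^{1/E}.$$

Choose $l_j\in I(V_j)\setminus I(V_{j-1})$ with $d_{l_j}=e_j$. The subspaces $L_{l_1},\dots,L_{l_{j-1}}$ all contain $V_{j-1}$, while $L_{l_j}$ does not. Thus $l_1,\dots,l_m$ is irredundant and $E\le D$. This proves (7).

*Sharpness.* Renumber so that $1,\dots,m$ is an irredundant sequence attaining $D$. Choose $v_j\in(L_1\cap\dots\cap L_{j-1})\setminus L_j$. These vectors are linearly independent, so there are linear forms $t_1,\dots,t_m$ with $t_i(v_j)=\delta_{ij}$. Put $t_0:=0$. Restrict $x$ to the span of the $v_j$ by linear constraints, and impose

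$$\operatorname{Dist}(x,L_j)^{d_j}-t_{j-1}(x)\le0\quad(j\le m),\qquad \operatorname{Dist}(x,L_j)^{d_j}\le1\quad(j>m).$$

The first $m$ constraints successively force $t_1(x)=\dots=t_m(x)=0$, so $S=\{0\}$.

Let $\sigma:=\sum_j\|v_j\|$, $\tau_m:=\tau$ and $\tau_{j-1}:=(\sigma\tau_j)^{d_j}$. For small $\tau>0$, the point $x=\sum_{j=1}^m\tau_jv_j$ satisfies $\operatorname{Dist}(x,L_j)\le\sigma\tau_j$ for $j\le m$. Only the first constraint is violated, and by $O(\tau^D)$, whereas $\|x\|$ is of order $\tau$. ∎

## 3 Rates for strong duality and convergence

The Lagrange dual function of (2) is

$$q(\lambda):=\inf_{x\in X}\{f(x)+\lambda(g(x)-g^*)\}.$$

Put $D_g:=D(p_1,\dots,p_k,g)$ and $D_f:=D(p_1,\dots,p_k,g,f)$. In this section, constants $C\ge1$ may depend on the whole instance.

The duality gap in [7, Example 1] is caused by points escaping to infinity. Although (7) deteriorates with $\|x\|$, its uniformity in the right-hand side lets us replace such points by bounded ones.

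**Theorem 2.** *There is $C$ such that every $x\in X$, with $\beta:=g(x)-g^*$, satisfies*

$$f(x)\ge f^*-C\big(\beta^{1/D_g}+\beta\big).\tag{9}$$

*Consequently, $0\le f^*-q(\lambda)=O(\lambda^{-1/(D_g-1)})$ as $\lambda\to\infty$ if $D_g>1$, and the dual is solvable if $D_g=1$. Moreover, for each bounded subset of $X$ there is $C$ such that, on that subset,*

$$\operatorname{Dist}(x,X^*)\le C\big(\beta+[f(x)-f^*]_+\big)^{1/D_f}.\tag{10}$$

Example 1 shows that none of the three exponents can be improved.

*Proof of Theorem 2.* Inequality (10) is Theorem 1 for $X^*=\{x\in X:g(x)\le g^*,\ f(x)\le f^*\}$.

For (9), fix $x^*\in X^*$. Suppose that $\beta,\delta\in[0,1]$ and that the system

$$y\in X,\qquad g(y)\le g^*+\beta,\qquad f(y)\le f^*-\delta$$

is consistent. The residual of $x^*$ in it is $\delta\le1$. By Theorem 1, the system has a solution $x'$ in a ball that does not depend on $\beta$ or $\delta$.

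Apply Theorem 1 again, at $x'$, to the system defining $X_g$. This gives $y\in X_g$ with $\|y-x'\|\le C\beta^{1/D_g}$. Since $f$ is Lipschitz on bounded sets,

$$\delta\le f(y)-f(x')\le C\beta^{1/D_g}.\tag{11}$$

Now take any $x\in X$ with $\delta:=f^*-f(x)>0$. Put $\beta:=g(x)-g^*$ and $t:=1/\max\{1,\beta,\delta\}$. By convexity, $x^*+t(x-x^*)$ solves the system above with parameters $(t\beta,t\delta)$. So (11) gives $t\delta\le C(t\beta)^{1/D_g}$. According as $1/t$ equals $1$, $\beta$ or $\delta$, this yields

$$\delta\le C\beta^{1/D_g},\qquad\delta\le C\beta,\qquad\text{or}\qquad\delta\le C^{D_g}\beta.$$

This proves (9). The statements about $q$ follow by minimizing $(\lambda-C)\beta-C\beta^{1/D_g}$ over $\beta\ge0$. ∎

Over a polyhedron, the distance bound is global too.

**Proposition 1.** *Suppose that $X$ is a polyhedron. For $x\in X$, put*

$$\beta:=g(x)-g^*,\qquad\gamma:=\beta^{1/d_g}+\beta,\qquad\eta:=[f(x)-f^*]_++\gamma.$$

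*There is $C$ such that, for all $x\in X$,*

$$\operatorname{Dist}(x,X_g)\le C\gamma,\qquad\operatorname{Dist}(x,X^*)\le C\big(\eta^{1/d_f}+\eta\big).$$

The proof, and the next section, use the following form of Lemma 1.

**Lemma 2.** *Let $p$ be a convex polynomial and $d:=\max\{1,\deg p\}$. Put $B:=1+\|x\|$ and $\Delta:=p(x+v)-p(x)-\nabla p(x)^\top v$. Then*

$$\|Q_pv\|\le KB^{d/2}\big(\Delta^{1/d}+\Delta^{1/2}\big),\qquad c_p^\top v\le p(x+v)-p(x)+KB^d\|Q_pv\|.$$

*Proof of Lemma 2.* The affine case is immediate, so let $d\ge2$. Convexity gives $J\le\Delta/2$. For the first inequality, apply Lemma 1 with $M=\max\{B^d,\Delta\}$ and $u=\Delta/M$, or let $u\downarrow0$ if $\Delta=0$.

By (6), $\nabla p(x)-c_p$ is orthogonal to $L_p$. By (5), $\operatorname{Dist}(v,L_p)\le K\|Q_pv\|$. Hence $c_p^\top v\le\nabla p(x)^\top v+KB^d\|Q_pv\|$, and convexity gives the second inequality. ∎

*Proof of Proposition 1.* Fix $x^*\in X^*$ and define

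$$P_1:=\{y\in X:\ Q_g(y-x^*)=0,\ c_g^\top(y-x^*)\le0\},$$

$$P_2:=\{y\in P_1:\ Q_f(y-x^*)=0,\ c_f^\top(y-x^*)\le0\}.$$

Both polyhedra contain $x^*$. By (6), $P_1\subseteq X_g$ and $P_2\subseteq X^*$.

We apply Lemma 2 at $x^*$ with $v=x-x^*$. Since $\nabla g(x^*)^\top v\ge0$, the quantity $\Delta$ for $g$ is at most $\beta$. So $x$ has residual at most $C\gamma$ in $P_1$, and (5) gives the first bound.

Let $y$ be the projection of $x$ onto $X_g$. As in [7, Proposition 1], the inequality $\nabla f(x^*)^\top(y-x^*)\ge0$ gives $\nabla f(x^*)^\top v\ge-C\gamma$. The quantity $\Delta$ for $f$ is therefore at most $C\eta$. By Lemma 2, $x$ has residual at most $C(\eta^{1/d_f}+\eta)$ in $P_2$, and (5) gives the second bound. ∎

Rearranging the second bound gives an explicit version of [7, Corollary 1], valid even when $X^*$ is unbounded.

**Corollary 1.** *If $X$ is a polyhedron, there is $\kappa>0$ such that every $x\in X$ satisfies $|f(x)-f^*|\ge c\big(\operatorname{Dist}(x,X^*),\,g(x)-g^*\big)$, where*

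$$c(\alpha,\beta):=\big[\kappa\min\{\alpha,\alpha^{d_f}\}-\beta-\beta^{1/d_g}\big]_+.$$

The exponents do not depend on $n$. They are sharp near zero, by Example 1 with $k=0$.

## 4 Conditions for polynomial-time solvability

We now take rational data and work in the Turing model. Assumption 1 is a promise on the input. Let $x^\dagger$ be the point of least norm in $X^*$.

**Theorem 3.** *There is an algorithm that, given an instance of (2), an integer $N\ge D(p_1,\dots,p_k)$ and an integer $\ell\ge1$, returns a rational point $\hat x$ with*

$$\|\hat x-x^\dagger\|\le2^{-\ell},\qquad|f(\hat x)-f^*|\le2^{-\ell},$$

*in time polynomial in $s$, $N$ and $\ell$.*

For a polyhedron one can take $N=1$. If all but $k_0$ of the nonlinear constraints are strictly convex, one can take $N=s^{k_0+1}$. For $k$ convex quadratic constraints one can take $N=2^k$. The degrees of $f$ and $g$ are unrestricted in every case. We do not require $\hat x\in X$, since $X$ may contain no rational point.

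To locate $x^\dagger$, we need a lower bound on optimal values. The constraint-deletion argument below is standard for convex polynomial programs (see [2, 18]). We include it because our right-hand sides are real.

**Lemma 3.** *Let $x\in S(a,b)$, and let $p_0$ be a convex polynomial that is bounded below on $S(a,b)$. Let $d\ge1$ bound all degrees, and put $B:=1+\|x\|+\|a\|_\infty+\|b\|_\infty$. Then $\inf_{S(a,b)}p_0\ge-KB^{5d}$.*

*Proof of Lemma 3.* Write all constraints, including the linear ones, as $p_i\le b_i$ for $i\in I$. Consider the cone

$$\mathcal C:=\{v:\ Q_iv=0,\ c_i^\top v\le0\ \text{ for all }i\in I\cup\{0\}\}.$$

Since $p_0$ is bounded below, (6) shows that $c_0^\top v=0$ on $\mathcal C$.

Suppose that $c_j^\top v<0$ for some $v\in\mathcal C$ and $j\in I$. Moving far enough along $v$ enforces constraint $j$ without increasing any $p_i$. Hence deleting constraint $j$ leaves the infimum unchanged. Delete it, update $\mathcal C$, and repeat. At the end, $\mathcal C$ is a subspace along which all remaining polynomials are constant.

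Let $y$ satisfy the remaining constraints and $p_0(y)\le p_0(x)$. Translating $y$ along $\mathcal C$, we may assume that $v:=y-x$ is orthogonal to $\mathcal C$. For every remaining $i$, including $0$, we have $p_i(y)-p_i(x)\le KB^d$. So the corresponding $\Delta$ in Lemma 2 is at most $KB^d(1+\|v\|)$. That lemma bounds both $\|Q_iv\|$ and $c_i^\top v$ by $KB^{2d}(1+\|v\|)^{1/2}$. By (5),

$$\|v\|=\operatorname{Dist}(v,\mathcal C)\le KB^{2d}(1+\|v\|)^{1/2}.$$

Thus $\|v\|\le KB^{4d}$, and $p_0(y)\ge p_0(x)+\nabla p_0(x)^\top v\ge-KB^{5d}$. ∎

We also use the ellipsoid method [8]. Consider a convex, $\Lambda$-Lipschitz function on a full-dimensional rational polytope, whose values and subgradients at rational points are computable in polynomial time. The method finds a rational point of the polytope with value within $\eta$ of the minimum, in time polynomial in the input length, $\log\Lambda$ and $\log(1/\eta)$.

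*Proof of Theorem 3.* We first bound $x^\dagger$. Theorem 1, applied at the origin, bounds the norm of some point of $X$. This point and Lemma 3 bound $|g^*|$. Theorem 1 then bounds the norm of some point of $X_g$. This point and Lemma 3 bound $|f^*|$. A last use of Theorem 1 bounds $\|x^\dagger\|$.

Each of these five steps multiplies the logarithm of the bound by at most $\operatorname{poly}(s,N)$. We can therefore compute $R=2^{\operatorname{poly}(s,N)}$ such that $x^\dagger\in\Omega:=[-R,R]^n$.

Let $\phi_0$ be the residual of the system defining $X$, and put

$$(\phi_1,\phi_2,\phi_3):=(g,\,f,\,\|\cdot\|^2),\qquad(\gamma_0,\gamma_1,\gamma_2,\gamma_3):=(0,\,g^*,\,f^*,\,\|x^\dagger\|^2).$$

For $j=0,\dots,3$, the convex function $\psi_j:=\max_{0\le i\le j}(\phi_i-\gamma_i)$ is the residual of a convex polynomial system. The solution sets $Z_0,\dots,Z_3$ of these systems are $X$, $X_g$, $X^*$ and $\{x^\dagger\}$. Their chain degrees are at most $E:=2Nd_fd_g$.

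The unknown numbers $\gamma_i$ occur only as right-hand sides, so they do not affect the constant $K$ in Theorem 1. Hence we can compute $C=2^{\operatorname{poly}(s,N)}$ such that, for all $y\in\Omega$,

$$\operatorname{Dist}(y,Z_j)\le C\psi_j(y)^{1/E}\quad(j\le3),\qquad\phi_{j+1}(y)\ge\gamma_{j+1}-C\psi_j(y)^{1/E}\quad(j\le2).\tag{12}$$

The second inequality follows from the first after enlarging $C$. Indeed, $\phi_{j+1}\ge\gamma_{j+1}$ on $Z_j$, and the projection of $y$ onto $Z_j$ has norm at most $3R\sqrt n$. On the ball of that radius, $\phi_{j+1}$ has Lipschitz constant at most $2^{\operatorname{poly}(s,N)}$.

Given $\eta\in(0,1]$, put $\lambda:=C(C/\eta)^E$. Then $Ct^{1/E}\le\eta+\lambda t$ for all $t\ge0$, as one sees by comparing $t$ with $(\eta/C)^E$. Using (12) for the lower bound and the point $x^\dagger$ for the upper bound, we get

$$\gamma_{j+1}-\eta\ \le\ \min_{\Omega}\,(\phi_{j+1}+\lambda\psi_j)\ \le\ \gamma_{j+1}.\tag{13}$$

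Replacing $\gamma_1,\dots,\gamma_j$ by rational approximations with error at most $\eta/\lambda$ changes the objective in (13) by at most $\eta$. The ellipsoid method then computes $\gamma_{j+1}$ to within $3\eta$. Thus $m$ bits of $\gamma_{j+1}$ can be computed from $O(E(m+\log C))$ bits of $\gamma_1,\dots,\gamma_j$. This recursion has depth three, so all the $\gamma_i$ can be computed to $m$ bits in time $\operatorname{poly}(s,N,m)$.

Finally, approximate $\gamma_1,\gamma_2,\gamma_3$ to within $\eta$. Let $\hat x$ minimize the resulting approximation of $\psi_3$ over $\Omega$ to within $\eta$. Then $\psi_3(\hat x)\le3\eta$, and (12) gives

$$\|\hat x-x^\dagger\|\le C(3\eta)^{1/E}.$$

Since $f$ is $2^{\operatorname{poly}(s,N)}$-Lipschitz on $\Omega$, a choice with $\log(1/\eta)=\operatorname{poly}(s,N,\ell)$ gives both conclusions. ∎

We next ask whether the hypotheses can be relaxed. In the problem *PosSLP*, one is given a program

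$$m_0=1,\qquad m_t=m_i\circ m_j\quad\big(t=1,\dots,T;\ \ i,j<t;\ \ \circ\in\{+,-,\times\}\big),$$

and must decide whether $m_T>0$. It is not known to lie in NP. A polynomial-time algorithm for it would also solve the sum-of-square-roots problem in polynomial time [1].

**Theorem 4.** *PosSLP reduces in polynomial time to distinguishing $f^*=0$ from $|f^*|\ge1/2$ in each of the following classes.*

*(a) The functions $f,g$ are affine, and $X$ is a compact set defined by linear and convex quadratic inequalities.*

*(b) The set $X$ is a box, $f$ is affine, and $g$ is a polynomial of degree four that is convex on $X$.*

In both classes, compactness ensures strong duality and both conditions of [7]. In class (b), a point satisfying (3) can be found in time $\operatorname{poly}(s,\log(1/\epsilon))$ by applying the ellipsoid method to $g+\eta f$ with small $\eta$. The difficulty there is entirely due to super-optimality.

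*Proof of Theorem 4.* Put $\theta:=1/(400T)$. Represent each $m_t$ as a ratio $u_t/w_t$, starting from $u_0=w_0=\theta$. At step $t$, set $w_t=w_iw_j$. Set $u_t=u_iu_j$ for a product, and $u_t=u_iw_j\pm u_jw_i$ for a sum or difference.

By induction, $|u_t|\le\theta$ and $\theta^{2^t}\le w_t\le\theta$. The number $u:=u_T=m_Tw_T$ has the sign of $m_T$, and $u\ge\theta^{2^T}$ if $m_T>0$.

List these $\nu=2T+2\le4T$ numbers as $y^*_1,\dots,y^*_\nu$, with $y^*_\nu=u$. They form the unique solution of the equations $y_i=h_i(y)$, where each $h_i$ is either the constant $\theta$ or a signed sum of at most two products of pairs of earlier variables.

*(a)* Write each product as $yy'=\big(\frac{y+y'}2\big)^2-\big(\frac{y-y'}2\big)^2$, and introduce a variable $z_j$ for each of the at most $6T$ squares. The true values satisfy $z_j^*=\mu_j(z^*)^2$ and $u=\mu_0(z^*)$. Here the $\mu_j$ are affine functions with

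$$|\mu_j(z^*)|\le\theta,\qquad|\mu_j(z)-\mu_j(z^*)|\le4\|z-z^*\|_\infty.$$

Let $m:=T+\lceil\log_2\log_2(1/\theta)\rceil$. Let $X$ consist of the points $(z,t_0,\dots,t_m)$ of the unit cube with

$$\mu_j(z)^2\le z_j\ \ (j\ge1),\qquad\mu_0(z)\le t_0,\qquad t_i^2\le t_{i-1}\ \ (1\le i\le m).$$

Take $g:=\sum_jz_j+t_0/16$ and $f:=-t_m$.

Consider a point of $X$ and put $\delta:=\|z-z^*\|_\infty$. Convexity of the square gives $z_j-z_j^*\ge-8\theta\delta$ for all $j$. Since $8\theta<1$, some coordinate has $z_j-z_j^*=\delta$. Hence

$$\sum_j(z_j-z_j^*)\ge\delta-48T\theta\delta\ge\delta/2.$$

Also $t_0\ge[u]_+-4\delta$. Therefore

$$g\ge\sum_jz_j^*+[u]_+/16+\delta/4.$$

The point with $z=z^*$, $t_0=[u]_+$ and $t_1=\dots=t_m=0$ is feasible. So $X_g$ consists exactly of the points of $X$ with $z=z^*$ and $t_0=[u]_+$. It follows that $f^*=-([u]_+)^{1/2^m}$. This is $0$ if $m_T\le0$, and at most $-1/2$ otherwise.

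*(b)* Put $G(y):=\sum_i(y_i-h_i(y))^2$ and $Y:=[-\theta,\theta]^\nu$. On $Y$ we have

$$\|\nabla h_i\|\le4\theta,\qquad\|\nabla^2h_i\|\le4,\qquad|y_i-h_i(y)|\le2\theta.$$

Writing $h'$ for the Jacobian of $h$ and using $\theta\nu\le1/100$, we obtain on $Y$

$$\nabla^2G=2(I-h')^\top(I-h')-2\sum_i(y_i-h_i)\nabla^2h_i\succeq\big(2(1-4\theta\sqrt\nu)^2-16\theta\nu\big)I\succeq I.$$

The unique minimizer of $G$ on $Y$ is $y^*$. Let $\hat y$ be its unique minimizer on $Y_+:=\{y\in Y:y_\nu\ge0\}$. If $u>0$, then $\hat y=y^*$. Conversely, if $\hat y_\nu>0$, then convexity makes $\hat y$ a minimizer on all of $Y$, so $u=\hat y_\nu>0$. Thus $\hat y_\nu>0$ exactly when $m_T>0$.

Now take

$$X:=Y_+\times[0,1],\qquad g(y,t):=G(y)+\tfrac16y_\nu^2t^2,\qquad f(y,t):=1-t.$$

Consider a direction with components $\xi$ along $y_\nu$ and $\zeta$ along $t$. On $X$, the second derivative of $\frac16y_\nu^2t^2$ in this direction is

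$$\tfrac13(y_\nu\zeta+2t\xi)^2-t^2\xi^2\ge-\xi^2.$$

Since $\nabla^2G\succeq I$, the quartic $g$ is convex on $X$. Its minimizers are the points $(\hat y,t)$ with $\hat y_\nu t=0$. Hence $f^*=1$ if $m_T>0$, and $f^*=0$ otherwise. ∎

For degree three, convexity on the domain is enough.

**Proposition 2.** *Let $X$ be a full-dimensional rational polytope. Let $f,g$ be rational polynomials that are convex on $X$, with $\deg g\le3$. Then $f^*$ can be computed to within $2^{-\ell}$ in time $\operatorname{poly}(s,\ell)$.*

*Proof of Proposition 2.* All constants $C$ below are at most $2^{\operatorname{poly}(s)}$. Choose a rational interior point $o$ of $X$ of polynomial length, and put $Q:=\nabla^2g(o)$ and $c:=\nabla g(o)$.

If $Qv=0$, the affine function $y\mapsto v^\top\nabla^2g(y)v$ is nonnegative on $X$ and vanishes at $o$. It therefore vanishes identically. Hence $\nabla^2g(y)v=0$ on $X$, and so everywhere. Thus (6) holds for $g$ with $\ker Q$ and $c$.

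Let $x^*\in X_g$ and $x\in X$, and put $v:=x-x^*$ and $\beta:=g(x)-g^*$. Taylor's formula and $\nabla g(x^*)^\top v\ge0$ give

$$\beta\ge\tfrac13v^\top\nabla^2g(x^*)v+\tfrac16v^\top\nabla^2g(x)v.$$

The third derivative of $g$ is constant and symmetric, so

$$v^\top Qv=v^\top\nabla^2g(x^*)v+(o-x^*)^\top\big(\nabla^2g(x)-\nabla^2g(x^*)\big)v\le C\beta^{1/2}.$$

Here we applied Cauchy–Schwarz to each positive semidefinite Hessian and used $\beta\le C$. Thus $\|Qv\|\le C\beta^{1/4}$. As in Lemma 2, $c^\top v\le\beta+C\|Qv\|$.

The polyhedron $\{y\in X:Q(y-x^*)=0,\ c^\top(y-x^*)\le0\}$ contains $x^*$ and lies in $X_g$. By (5), $\operatorname{Dist}(x,X_g)\le C\beta^{1/4}$. Consequently,

$$f\ge f^*-C(g-g^*)^{1/4}\quad\text{on }X.$$

The argument for (13) now applies on $X$ with $E=4$. Two runs of the ellipsoid method, first for $g$ and then for $f+\lambda(g-g^*)$, give $f^*$ to the required accuracy. ∎

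## 5 Conclusion

For convex polynomial data, super-optimality is governed by the chain degree. It determines the optimal exponent in a Hoffman bound that is uniform in the right-hand side, and the worst-case rate at which the dual function approaches $f^*$. Uniformity lets the irrational values $g^*$ and $f^*$ enter as right-hand sides without affecting the constant. This yields a polynomial-time algorithm for (4) whenever the chain degree is polynomially bounded.

Theorem 4 shows that strong duality and compactness alone do not give such an algorithm, unless PosSLP is in P. Over a box, the optimal value is tractable for globally convex objectives of every degree and for cubic inner objectives convex on the box. It is PosSLP-hard for quartic inner objectives convex only on the box.

We have not optimized the power $D^2$ in (7), and the algorithm of Theorem 3 is not intended for practical use. Sharper constants for structured problems would turn (9) into a usable stopping rule. It would also be of interest to know whether the two classes in Theorem 4 become tractable with a PosSLP oracle.
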